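# Global convergence rates of stochastic natural gradient variational inference over Student distributions for heavy-tailed, non-conjugate posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic natural gradient variational inference (NGVI) has global convergence rates for conjugate models and for Gaussian approximations of log-concave posteriors. Guilmeau, Hendrikx and Forbes obtained such rates for several step size and sample size schedules, assuming relative strong convexity and a uniform variance bound. They left heavy-tailed families open. We treat Student families with any number $\nu>0$ of degrees of freedom, and posteriors $\pi\propto W^{-(\nu+d)/2}$ on $\mathbb R^d$ with $W$ smooth and strongly convex. These posteriors are not log-concave and may have no mean. The objective is non-convex unless $\pi$ is itself a Student distribution. We prove that NGVI converges globally whenever $\pi^{-1/\beta}$ is convex for some $\beta>d$, which is automatic if $\nu>d$. Fixed hyperparameters give geometric convergence to a neighborhood of the optimum. Decreasing steps give an error of order $1/B$ after $B$ samples. No projection or variance assumption is needed. The threshold is sharp: if $\nu<d$, spurious local minima occur for every $\beta<d$.

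## 1 INTRODUCTION

Variational inference (VI) replaces an intractable Bayesian posterior by its best approximation in a tractable family. Over an exponential family, the natural gradient method of Amari (1998) is a mirror descent algorithm (Raskutti and Mukherjee, 2015). Each iteration averages the current natural parameter with a gradient estimate, computed from Monte Carlo samples or from a batch of data.

Guilmeau, Hendrikx and Forbes (2026), cited below as GHF, analysed this algorithm with constant or decreasing steps and constant or increasing sample sizes. Their rates require the objective to be strongly convex relative to the mirror map, with a uniformly bounded variance. They verify both conditions for Gaussian posteriors. Other recent results cover Gaussian approximations of log-concave posteriors (Sun et al., 2025; Lai and Chen, 2026).

Polynomial tails fall outside these results, although they appear as soon as a regression model has an unknown noise level. In their conclusion, GHF suggest an extension to $\lambda$-exponential families, whose main heavy-tailed example is the Student family.

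We carry out this extension and remove conjugacy at the same time. **(1)** We show that Rényi VI over a heavy-tailed $\lambda$-exponential family is ordinary VI over an exponential family with one more variable. **(2)** For Student families, we prove global non-asymptotic rates for the last iterate under all four types of schedule. They hold for a nonparametric class of heavy-tailed posteriors, in which relative strong convexity fails except in the conjugate case. They control the objective gap as well as the divergence studied by GHF. **(3)** We prove well-posedness and the variance bounds, for both Monte Carlo and subsampling estimators. **(4)** We show that the exponent in our shape condition on the posterior is sharp.

Sections 2 and 3 set up the problem and the algorithm. Section 4 gives the rates, Section 5 applies them, and Section 6 compares them with earlier work. All proofs are in the Appendix.

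## 2 BACKGROUND

**Notation.** We fix $\nu>0$ and write
$$a=\nu/2,\qquad \gamma=(\nu+d)/2,\qquad \phi(x)=x-1-\log x .$$
The function $\phi$ acts on positive definite matrices through their eigenvalues. Inequalities between functions are pointwise, and $\lesssim$ hides a universal constant. We write the posterior as $\pi\propto W^{-\gamma}$ with $W>0$. Its normalizing constant is never needed.

**Natural gradient variational inference.** Consider an exponential family with natural parameter $\theta$, log-partition function $A$ and expectation parameter $\omega=\nabla A(\theta)$. A natural gradient step on the Kullback–Leibler divergence to a target $\bar\pi$ is
$$\theta_+=(1-\eta)\theta+\eta g,\qquad g=\nabla_\omega\mathbb E_{q_\omega}[\log\bar\pi]. \tag{1}$$
See GHF, Eq. (6). The Bregman divergence $d_{A^*}(\omega',\omega)$ in which they state their rates equals $\mathrm{KL}(q_{\omega'},q_\omega)$.

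**Heavy-tailed families.** For $\lambda=-1/\gamma$, a $\lambda$-exponential family with full support consists of densities $q_w\propto w^{-\gamma}$, where $w$ is a positive function in a finite-dimensional vector space (Wong and Zhang, 2022). The divergence attached to this family is the Rényi divergence of order $1+1/\gamma$,
$$\mathrm{RD}(q,\pi)=\gamma\log\mathbb E_q\big[(q/\pi)^{1/\gamma}\big]\ \ge\ \mathrm{KL}(q,\pi).$$
We add a variable $\tau>0$ and define two densities with respect to $\tau^{\gamma-1}dx\,d\tau$:
$$\bar q_w(x,\tau)\propto e^{-\tau w(x)},\qquad \bar\pi(x,\tau)\propto e^{-\tau W(x)}.$$
The $\bar q_w$ form an exponential family with natural parameter $w$. Our objective is
$$f(w)=\mathrm{KL}(\bar q_w,\bar\pi).$$

**Proposition 1.** *The $x$-marginals of $\bar q_w$ and $\bar\pi$ are $q_w$ and $\pi$. If $J=\mathbb E_{q_w}[W/w]$ is finite, then*
$$f(w)=\mathrm{RD}(q_w,\pi)+\gamma\phi(J),\qquad \min_{k>0}f(kw)=\mathrm{RD}(q_w,\pi).$$

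Minimizing $f$ therefore solves the Rényi VI problem, and the gap in $f$ bounds the gap in $\mathrm{RD}$. When $\tau$ is an unknown precision in the model, $f$ is the usual VI objective for the joint posterior.

**Student family.** From now on,
$$w(x)=c+\tfrac12(x-\mu)^\top P(x-\mu),\qquad c>0,\quad P\succ0 .$$
We set $s=a/c$ and $S=(sP)^{-1/2}$. Under $\bar q_w$, the variable $\tau$ is Gamma with shape $a$ and mean $s$, and $X\mid\tau\sim\mathcal N(\mu,(\tau P)^{-1})$. The marginal $q_w$ is the law of $X=\mu+SY$, where $Y$ is a standard Student vector with $\nu$ degrees of freedom. We use the weight
$$\alpha=\frac{\nu+d}{\nu+|Y|^2}.$$

Given $w$, we describe a quadratic polynomial $u$ by its value $u_0$, gradient $u_1$ and Hessian $u_2$ at $\mu$. Its Fisher norm is defined by $\|u\|_w^2=\mathrm{Var}_{\bar q_w}[\tau u(X)]$.

**Proposition 2.** *If $\nabla W$ is Lipschitz, the quantity $g=g(w)$ in (1) is the quadratic polynomial with*
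$$g_0=\mathbb E\big[\alpha\big(W(X)-\tfrac12\langle\nabla W(X),X-\mu\rangle\big)\big],\qquad g_1=\mathbb E[\alpha\nabla W(X)],\qquad g_2=\mathbb E[\nabla^2W(X)].$$

## 3 STOCHASTIC NGVI OVER STUDENT DISTRIBUTIONS

### 3.1 Stochastic natural gradient

Let $g^N(w)$ estimate $g(w)$ from $N$ samples. We study Algorithm 1 of GHF for the family $\{\bar q_w\}$, without projection.

> **Algorithm 1.** Choose $\mu_0$, $P_0$, step sizes $\eta_t$ and sample sizes $N_t$. Set $c_0=W(\mu_0)$. For $t\ge0$, compute $\hat g=g^{N_t}(w_t)$ and
> $$w_{t+1}=(1-\eta_t)w_t+\eta_t\hat g.$$

In coordinates, the update is
$$\begin{aligned}
P_{t+1}&=(1-\eta_t)P_t+\eta_t\hat g_2,\\
\mu_{t+1}&=\mu_t-\eta_tP_{t+1}^{-1}\hat g_1,\\
c_{t+1}&=(1-\eta_t)c_t+\eta_t\hat g_0-\tfrac12\eta_t^2\,\hat g_1^\top P_{t+1}^{-1}\hat g_1 .
\end{aligned}$$

### 3.2 Assumptions

We make two assumptions on the posterior.

- **(A1)** $W$ is positive and $C^1$. For some $H\succ0$ and $\kappa\ge1$, both $W-\frac12x^\top Hx$ and $\frac\kappa2x^\top Hx-W$ are convex.
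- **(A2)** $\pi^{-1/(d+\delta)}$ is convex for some $\delta>0$ with $(\nu-d)/2\le\delta\le\nu$.

Assumption (A1) says that $\nabla W$ is Lipschitz and $H\preceq\nabla^2W\preceq\kappa H$ almost everywhere. The posterior then decays like $|x|^{-\nu-d}$, so it has no variance if $\nu\le2$ and no mean if $\nu\le1$. We always take $H\preceq P_0\preceq\kappa H$, for instance a Hessian of $W$.

Assumption (A2) says that $\pi$ is $(-1/\delta)$-concave in the sense of Borell (1975). **If $\nu>d$, it follows from (A1)** with $\delta=(\nu-d)/2$. For any $\nu$, it holds with $\delta=\nu$ when $\sqrt W$ is convex. Our rates involve the affine invariant condition number
$$\Lambda_0=\kappa\,\frac{\nu+d}{\delta}.$$

The last condition concerns the estimator. It only serves to organize the proofs, since Section 5 establishes it for our estimators.

- **(A3)** There are $\Lambda\ge\Lambda_0$ and $\sigma^2\ge0$ such that, at every iteration, $\hat g$ is conditionally unbiased and, almost surely,
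$$H\preceq P_t\preceq\kappa H,\qquad |\hat g-w_t|\le5\Lambda w_t,$$
$$\mathbb E_t\|\hat g-g(w_t)\|_{w_t}^2\le\frac{\sigma^2+2\Lambda\|g(w_t)-w_t\|_{w_t}^2}{N_t}.$$

Here $\mathbb E_t$ is the expectation given the past. The second inequality keeps $w_{t+1}$ in the parameter domain whenever $5\Lambda\eta_t<1$.

## 4 CONVERGENCE OF NGVI

Write $\Delta(w)=f(w)-\inf f$. We measure the error by
$$\mathcal E(w)=\frac\delta4\Big(e^{4\Delta(w)/\delta}-1\Big)\ \ge\ \Delta(w).$$
The next result takes the place of relative strong convexity.

**Proposition 3.** *Under (A1) and (A2), $f$ has a unique stationary point $w_*$, which is its global minimizer. If $H\preceq P\preceq\kappa H$, then*
$$\|g(w)-w\|_w^2\ \ge\ \frac{\min\{\Delta(w),\delta\}}{3072\,\Lambda_0}, \tag{2}$$
$$\mathrm{KL}(q_{w_*},q_w)\le\mathrm{KL}(\bar q_{w_*},\bar q_w)\lesssim\Lambda_0\,\mathcal E(w). \tag{3}$$

The lower bound (2) stops growing once $\Delta$ exceeds $\delta$. The exponential in $\mathcal E$ compensates for this and yields a global contraction.

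**Theorem 1.** *There is a universal constant $K$ such that the following holds under (A1)–(A3). Set*
$$m=\frac1{K\Lambda},\qquad V=K\Lambda\sigma^2,\qquad\bar\eta=\frac{\delta}{K\Lambda^2(\nu+d+\sigma^2)}.$$
*For all deterministic schedules $\eta_t\in(0,\bar\eta]$ and $N_t\ge1$, the errors $e_t=\mathbb E[\mathcal E(w_t)]$ satisfy*
$$e_{t+1}\le(1-m\eta_t)\,e_t+\frac{V\eta_t^2}{N_t}. \tag{4}$$
*Moreover, $\mathbb E[\Delta(w_t)]\le e_t$ and $\mathbb E[\mathrm{KL}(\bar q_{w_*},\bar q_{w_t})]\le K\Lambda e_t$.*

**Fixed step sizes.** A constant step gives geometric convergence up to a noise level, which increasing sample sizes remove.

**Proposition 4.** *In the setting of Theorem 1, let $\eta_t\equiv\eta\le\bar\eta$. If $N_t\equiv N$, then*
$$e_T\le(1-m\eta)^Te_0+\frac{V\eta}{mN}.$$
*If $N_t\ge(t+1)^\rho$ with $\rho>0$, then for $T\ge1$,*
$$e_T\le(1-m\eta)^Te_0+\frac{V\eta}{m}\Big((1-m\eta)^{T/2}+(2/T)^\rho\Big).$$

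**Decreasing step sizes.** Here we tie the step size to the number of samples already used.

**Proposition 5.** *In the setting of Theorem 1, let $B_{t+1}=B_t+N_t$, where $B_0\ge0$ is such that $2N_t\le m\bar\eta B_{t+1}$ for all $t$. Take $\eta_t=(1-B_t^2/B_{t+1}^2)/m$. Then for $T\ge1$,*
$$e_T\le\frac{B_0^2}{B_T^2}\,e_0+\frac{4V}{m^2B_T}.$$

Such a $B_0$ exists for $N_t=\lceil(t+1)^\rho\rceil$, and the rate is then $\mathcal O(T^{-1-\rho})$ for every $\rho\ge0$. The corresponding bound of GHF (their Proposition 5) saturates at $T^{-2}$.

### 4.1 Role of the assumptions

**Proposition 6.**

(i) *Under (A1), if $f$ is a convex function of the expectation parameter, then $W$ is quadratic, so that $\pi$ is a Student distribution.*

(ii) *Let $\nu<d$ and $0<\beta<d$. There are potentials $W$ satisfying (A1), with $\pi^{-1/\beta}$ convex, for which $f$ has a local minimizer whose gap $\Delta$ is arbitrarily large.*

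By (i), the unconstrained results of GHF can apply within our class only to conjugate posteriors. By (ii), the threshold $d$ in (A2) cannot be lowered. In particular, (A1) alone excludes spurious local minima when $\nu>d$ and does not when $\nu<d$.

## 5 ILLUSTRATIONS

### 5.1 Sampling-based gradients

Draw $X=\mu+SY$ from $q_w$ and set
$$\begin{aligned}
\hat g_0&=W(\mu)+\alpha\big(W(X)-W(\mu)-\tfrac12\langle\nabla W(X)+\nabla W(\mu),X-\mu\rangle\big),\\
\hat g_1&=\nabla W(\mu)+\alpha\big(\nabla W(X)-\nabla W(\mu)\big),\\
\hat g_2&=\nabla^2W(X).
\end{aligned} \tag{5}$$
Let $g^N$ be the average of $N$ independent copies. With Gaussian samples and $\alpha=1$, the last two lines are the Bonnet–Price estimator. The weight $\alpha$ keeps (5) bounded, even when $X$ has no mean.

**Proposition 7.** *Assume (A1), (A2) and $\eta_t\le1/(3\Lambda_0)$. Then Algorithm 1 with estimator (5) is well defined, and (A3) holds with $\Lambda=\Lambda_0$ and $\sigma^2=3\Lambda_0d$.*

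### 5.2 Data subsampling

Suppose that $W=\frac1M\sum_{i=1}^MW_i$, where all the $W_i$ satisfy (A1) with the same $H$ and $\kappa$. The ratio $\varsigma=\sup_x\max_{i,j}W_i(x)/W_j(x)$ is then finite. For each sample in (5), replace $W$ by $W_i$, with an independent uniform index $i$.

**Proposition 8.** *Assume also (A2) and $\eta_t\le1/(3\Lambda_0)$. Then Algorithm 1 with this estimator is well defined, and (A3) holds with $\Lambda=\varsigma\Lambda_0$ and $\sigma^2=75\Lambda^2\gamma$.*

### 5.3 Convergence of Algorithm 1

**Corollary 1.** *Theorem 1 and Propositions 4 and 5 hold for both estimators. Under (A1) and (A2) alone, a suitable schedule with estimator (5) and $N_t\equiv1$ reaches $\mathbb E[\Delta(w_T)]\le\varepsilon$ after*
$$T\lesssim\frac{\Lambda_0^3(\nu+\Lambda_0d)}{\delta}\left(\log\Big(2+\frac{\Delta_0}\varepsilon\Big)+\frac{\Delta_0}\delta\right)+\frac{\Lambda_0^4\,d}{\varepsilon} \tag{6}$$
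*samples, where*
$$\Delta_0=\Delta(w_0)\le\kappa d+\log\frac{\max\pi}{\pi(\mu_0)}.$$

**Skewed regression with unknown noise level.** Let $y_i=z_i^\top x+\tau^{-1/2}\epsilon_i$ for $i\le M$. The noise has density proportional to $e^{-\ell}$, where $\ell(r)=r^2/2$ for $r\le0$ and $\ell(r)=kr^2/2$ for $r>0$, with $k\ge1$. Take the prior $\tau\sim\mathrm{Gamma}(a_0,b_0)$ and $x\mid\tau\sim\mathcal N(0,\tau^{-1}I)$. The joint posterior is exactly $\bar\pi$, with
$$\nu=M+2a_0,\qquad W(x)=b_0+\tfrac12|x|^2+\sum_i\ell(y_i-z_i^\top x).$$
Assumption (A1) holds with $H=I+\sum_iz_iz_i^\top$ and $\kappa=k$. The function $\sqrt W$ is a Euclidean norm of nonnegative convex functions, so (A2) holds with $\delta=\nu$. For estimator (5), this gives $\Lambda_0=k(1+d/\nu)$ whatever the design, including when $d>M$.

**Tempered losses.** Let $U\ge0$ be any loss with $H\preceq\nabla^2U\preceq\kappa H$, and let $\pi\propto(1+U/\gamma)^{-\gamma}$. If $\nu\ge2d$, both assumptions hold with $\Lambda_0\le6\kappa$. As $\nu\to\infty$, this posterior tends to the one proportional to $e^{-U}$, and the right-hand side of (6) is of order $\kappa^3\log(2+\Delta_0/\varepsilon)+\kappa^4d/\varepsilon$.

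## 6 RELATED WORK

Wu and Gardner (2024) proved an $\mathcal O(1/T)$ rate for conjugate NGVI. The algorithm, the four types of schedule and the form of recursion (4) come from GHF, and our proof of Proposition 4 follows theirs. Their abstract results allow any exponential family and constraint set, and we do not subsume that generality. Our contribution is to obtain the recursion for a heavy-tailed class on which their convexity hypothesis fails.

Kumar et al. (2025), Sun et al. (2025) and Lai and Chen (2026) prove global rates for Gaussian NGVI under log-concavity. The underlying fact is that the objective is convex in the location and scale (Challis and Barber, 2013; Domke, 2020). For two closely related Gaussian schemes, Lai and Chen obtain the complexity $\mathcal O((\kappa^3+\kappa^4d/\varepsilon)\log(\Delta_0/\varepsilon))$. The limit of (6) has the same powers. Kim et al. (2026) analyse other algorithms based on Price's estimator, also for log-concave targets. In our setting it is an exponential of the Rényi objective that is convex in location and scale. This property is related to the convexity with negative dimension parameter of Ohta (2016).

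Lin et al. (2019) derived natural gradient updates for Student approximations from their scale mixture representation. Auxiliary variables in VI go back at least to Agakov and Barber (2004). Wong and Zhang (2022) established the duality between $\lambda$-exponential families and Rényi divergences. Guilmeau, Chouzenoux and Elvira (2024) used it for VI with the arguments of the divergence in the opposite order. Targets $W^{-\gamma}$ with $W$ convex are standard in work on functional inequalities (Bobkov and Ledoux, 2009) and on sampling (He et al., 2024). We know of no earlier global rate for stochastic NGVI with a heavy-tailed family on this class.

The passage from gradient domination to stochastic rates is classical (Karimi et al., 2016), as is the use of exponential Lyapunov functions (Hajek, 1982).

## 7 CONCLUSION

Stochastic NGVI over Student distributions converges globally, with polynomial complexity, on a nonparametric class of posteriors whose tails can be arbitrarily heavy. The proof uses a convexity property of a power of the posterior, whose critical exponent is the dimension.

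Our guarantees concern the joint KL objective, or equivalently the marginal Rényi objective. They do not cover minimization of the marginal KL divergence. We also leave open the boundary case $\beta=d$, constrained problems and the optimal power of $\Lambda_0$.

## References

- Agakov, F. and Barber, D. (2004). An auxiliary variational method. *ICONIP*.
- Amari, S. (1998). Natural gradient works efficiently in learning. *Neural Computation*.
- Bobkov, S. and Ledoux, M. (2009). Weighted Poincaré-type inequalities for Cauchy and other convex measures. *Annals of Probability*.
- Borell, C. (1975). Convex set functions in $d$-space. *Periodica Mathematica Hungarica*.
- Challis, E. and Barber, D. (2013). Gaussian Kullback–Leibler approximate inference. *JMLR*.
- Domke, J. (2020). Provable smoothness guarantees for black-box variational inference. *ICML*.
- Guilmeau, T., Chouzenoux, E. and Elvira, V. (2024). On variational inference and maximum likelihood estimation with the $\lambda$-exponential family. *Foundations of Data Science*.
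- Guilmeau, T., Hendrikx, H. and Forbes, F. (2026). Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. *AISTATS*. arXiv:2604.00683.
- Hajek, B. (1982). Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*.
- He, Y., Farghly, T., Balasubramanian, K. and Erdogdu, M. (2024). Mean-square analysis of discretized Itô diffusions for heavy-tailed sampling. *JMLR*.
- Karimi, H., Nutini, J. and Schmidt, M. (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*.
- Kim, K., Fu, Q., Ma, Y.-A., Gardner, J. and Campbell, T. (2026). Stochastic gradient variational inference with Price's gradient estimator from Bures–Wasserstein to parameter space. arXiv:2602.18718.
- Kumar, N., Möllenhoff, T., Khan, M. E. and Lucchi, A. (2025). Optimization guarantees for square-root natural-gradient variational inference. arXiv:2507.07853.
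- Lai, Z. and Chen, Y. (2026). Affine invariant convergence of Fisher–Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109.
- Lin, W., Khan, M. E. and Schmidt, M. (2019). Fast and simple natural-gradient variational inference with mixture of exponential-family approximations. *ICML*.
- Ohta, S. (2016). $(K,N)$-convexity and the curvature-dimension condition for negative $N$. *Journal of Geometric Analysis*.
- Raskutti, G. and Mukherjee, S. (2015). The information geometry of mirror descent. *IEEE Transactions on Information Theory*.
- Sun, F., Fatkhullin, I. and He, N. (2025). Natural gradient VI: guarantees for non-conjugate models. *NeurIPS*. arXiv:2510.19163.
- Wong, T.-K. L. and Zhang, J. (2022). Tsallis and Rényi deformations linked via a new $\lambda$-duality. *IEEE Transactions on Information Theory*.
- Wu, K. and Gardner, J. (2024). Understanding stochastic natural gradient variational inference. *ICML*. arXiv:2406.01870.

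## A PROOFS OF SECTION 2

### A.1 Proof of Proposition 1

Let $Z_w=\int w^{-\gamma}$. Integrating out $\tau$ gives the marginals and shows that $\mathbb E_{\bar q_w}[\tau\mid X]=\gamma/w(X)$. Hence
$$f(w)=\mathbb E_{\bar q_w}[\tau(W-w)]+\log\frac{Z_W}{Z_w}=\gamma(J-1)+\log\frac{Z_W}{Z_w}.$$
By definition, $\mathrm{RD}(q_w,\pi)=\gamma\log J+\log(Z_W/Z_w)$, which proves the first identity. Replacing $w$ by $kw$ leaves $q_w$ unchanged and replaces $J$ by $J/k$. This proves the second. ∎

### A.2 Identities for the Student family

The log-density of $Y$ has gradient $-\alpha Y$. For Lipschitz $\varphi$, integration by parts gives
$$\mathbb E[\alpha Y\varphi(Y)]=\mathbb E[\nabla\varphi(Y)]. \tag{7}$$
The boundary term at radius $r$ is $\mathcal O(r^{-\nu})$ and vanishes in the limit. Since $\gamma/w(X)=s\alpha$ and $\mathbb E\tau=s$, we obtain
$$\mathbb E\alpha=1,\qquad\mathbb E[\alpha Y]=0,\qquad\mathbb E[\alpha YY^\top]=I. \tag{8}$$

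For symmetric $S\succ0$, define
$$F(\mu,S)=\mathbb E[\alpha W(\mu+SY)],\qquad\mathcal R(\mu,S)=\gamma\log F(\mu,S)-\log\det S .$$
Both functions are smooth, as one sees by differentiating the weighted density. We have $\mathbb E_{\bar q_w}[\tau W]=sF$ and $Z_w\propto c^{-a}(\det P)^{-1/2}$. Therefore
$$f(w)=sF-\gamma\log s-\log\det S+\mathrm{const}=\mathcal R+\gamma\phi(sF/\gamma)+\mathrm{const}'. \tag{9}$$
The chain rule for KL gives
$$\mathrm{KL}(\bar q_{w'},\bar q_w)=a\phi(s'/s)+\tfrac{s'}2(\mu'-\mu)^\top P(\mu'-\mu)+\tfrac12\operatorname{tr}\phi\big(P^{1/2}P'^{-1}P^{1/2}\big). \tag{10}$$

### A.3 Proof of Proposition 2

The linear functions of the expectation parameter are the maps $w'\mapsto\mathbb E_{\bar q_{w'}}[\tau u]$ with $u$ quadratic. Thus $g$ is the unique quadratic polynomial for which
$$\mathbb E_{\bar q_{w'}}[\tau(W-g)]=s'\,\mathbb E[\alpha(W-g)(\mu'+S'Y)]$$
has zero derivative at $w'=w$. By (7) and (8), the polynomial in the statement satisfies
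$$\mathbb E[\alpha(W-g)(X)]=0,\quad\mathbb E[\alpha\nabla(W-g)(X)]=0,\quad\mathbb E[\alpha\nabla(W-g)(X)Y^\top]=0. \tag{11}$$
These identities cancel the derivatives in $s'$, $\mu'$ and $S'$ respectively. ∎

### A.4 Standard coordinates

Fix $w$ with $H\preceq P\preceq\kappa H$. Replace $W$ by $y\mapsto sW(\mu+Sy)$ and transform all quadratic polynomials in the same way. This amounts to a change of variables in $(x,\tau)$. It preserves the divergences, the Fisher norms, the algorithm and the assumptions, with $H$ replaced by $sSHS$.

In these *standard coordinates at $w$*,
$$w(y)=a+\tfrac12|y|^2,\qquad(s,\mu,S)=(1,0,I),\qquad\kappa^{-1}I\preceq H\preceq I,\qquad\kappa^{-1}I\preceq\nabla^2W\preceq\kappa I .$$
Writing $X$ as $\tau^{-1/2}$ times an independent standard Gaussian vector gives
$$\|u\|_w^2=u_0^2/a+|u_1|^2+\tfrac12\|u_2\|_F^2 .$$
We drop the index $w$ and write $\langle\cdot,\cdot\rangle$ for the associated scalar product. Note that $\|w\|^2=\gamma$.

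If $|u|\le kw$, then
$$|u_0|\le ka,\qquad|u_1|\le k\sqrt\nu,\qquad\|u_2\|_{\rm op}\le k,\qquad\|u\|^2\le3k^2\gamma. \tag{12}$$
The first three bounds follow by looking at $u$ at the origin, at its odd part on $|y|=\sqrt\nu$, and at infinity. They imply the fourth.

## B PROOFS OF SECTION 4

Under (A2), we write $\beta=d+\delta$ and $p=\beta/\gamma\in[1,2]$, so that $W^{1/p}$ is convex. The function $F^{1/p}$ is an $L^p$ norm of nonnegative convex functions of $(\mu,S)$, and is therefore convex. We also write $G=g(w)-w$.

### B.1 Proof of Proposition 3

By (A1) and (8), $F$ is at least a positive multiple of $1+|\mu|^2+\|S\|_F^2$. Since $2\gamma>d$, the sublevel sets of $\mathcal R$ in $\mathbb R^d\times\{S\succ0\}$ are compact. By (9), $f$ has a minimizer $w_*$.

**Step 1: an exponential of $\mathcal R$ is convex.** Use standard coordinates at $w$. Primes denote derivatives along a line of unit speed for the norm $(|\mu|^2+\|S\|_F^2)^{1/2}$. By (8), $F''\ge1/\kappa$.

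Put $j=\gamma F'/F$ and $v=(\log\det S)'$. Then $\mathcal R'=j-v$ and $(\log\det S)''\le-v^2/d$. Cauchy–Schwarz and $\beta\le2\gamma$ give
$$\frac{v^2}d+\frac{2(j-v)^2}\delta\ge\frac{j^2}{d+\delta/2}\ge\Big(\frac1\beta+\frac\delta{8\gamma^2}\Big)j^2 .$$
Consequently,
$$\mathcal R''+\frac2\delta\mathcal R'^2\ge\frac{\gamma F''}F-\Big(\frac1\gamma-\frac1\beta-\frac\delta{8\gamma^2}\Big)j^2 .$$
Convexity of $F^{1/p}$ means that $\gamma F''/F\ge(1/\gamma-1/\beta)j^2$, and $0\le1/\gamma-1/\beta\le1/(2\gamma)$. A fraction $1-\delta/(4\gamma)$ of the first term on the right therefore absorbs the second. What remains is
$$\mathcal R''+\frac2\delta\mathcal R'^2\ge\frac{\delta}{4\kappa F}. \tag{13}$$

**Step 2: consequences of a small natural gradient.** To prove (2), we may assume $\|G\|^2<\delta/(3072\Lambda_0)$. Let $F_0$ and $\mathcal R_0$ be the values at $(0,I)$, and let $\zeta$ be the norm of $\nabla\mathcal R$ there.

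By (11), $F_0=g_0+\frac12\operatorname{tr}g_2$ and $\nabla F(0,I)=(g_1,g_2)$. Hence
$$|F_0-\gamma|=|\langle G,w\rangle|\le\sqrt\gamma\|G\|\le\gamma/2,\qquad\gamma\phi(F_0/\gamma)\le\|G\|^2. \tag{14}$$
Moreover,
$$\nabla\mathcal R(0,I)=\frac\gamma{F_0}\Big(G_1,\ G_2-\frac{F_0-\gamma}\gamma I\Big).$$
Since $d\le2\gamma$, this gives $\zeta^2\le32\|G\|^2<k\delta/4$, where $k=1/(24\Lambda_0)$.

**Step 3: proof of (2).** Parametrize the segment from $(0,I)$ to $(\mu_*,S_*)$ by arc length $z\in[0,z_*]$, and set
$$h(z)=\frac\delta2\exp\big(2(\mathcal R(z)-\mathcal R_0)/\delta\big).$$
By (13), $h''\ge h/(2\kappa F)$. The function $h$ is thus convex and minimal at $z_*$, so it is nonincreasing. Also $h'(0)\ge-\zeta$.

Consider a point with $z\zeta\le\delta/4$. There, $h\ge\delta/4$ by convexity. Let $n=(F/F_0)^{1/p}$. The inequality $\mathcal R\le\mathcal R_0$ and the arithmetic-geometric mean inequality give $dn^{\beta/d}\le\operatorname{tr}S$. The tangent inequality for $F^{1/p}$ at $z=0$ gives $\beta(n-1)\ge\operatorname{tr}S-d-z\zeta$. Since $dn^{\beta/d}\ge dn+\delta n\log n$, we find
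$$\delta(n\log n-n+1)\le z\zeta\le\delta/4 .$$
Hence $n\le2$ and $F\le4F_0\le6\gamma$. It follows that $h''\ge\delta/(48\kappa\gamma)=k$ at every such point.

For these points, $0\ge h'(z)\ge-\zeta+kz$, so $z\zeta\le\zeta^2/k<\delta/4$. The value $z\zeta=\delta/4$ is therefore never reached, and the estimates hold on the whole segment. We conclude that
$$z_*\le\zeta/k,\qquad h(z_*)\ge\frac\delta2-\frac{\zeta^2}{2k}.$$
Thus
$$\mathcal R_0-\min\mathcal R\le-\frac\delta2\log\Big(1-\frac{\zeta^2}{k\delta}\Big)\le\frac{2\zeta^2}{3k}\le512\Lambda_0\|G\|^2.$$
With (9) and (14), this gives $\Delta\le513\Lambda_0\|G\|^2$ and proves (2).

At any stationary point, $g=w$, so $P=g_2$ lies between $H$ and $\kappa H$. The argument above then gives $z_*=0$ and $F_0=\gamma$, so $w=w_*$.

**Step 4: proof of (3).** The first inequality is data processing. For the second, use standard coordinates at $w_*$, where $F(0,I)=\gamma$ and $\nabla F(0,I)=(0,I)$. For the point $w$, set
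$$r=s^{1/p},\qquad v=-\log r,\qquad L=\operatorname{tr}(rS-I),\qquad n=(F/\gamma)^{1/p}.$$
Convexity of $F^{1/p}$ gives $\beta n\ge\delta+\operatorname{tr}S$. Therefore
$$sF=\gamma(rn)^p\ge\gamma+\beta(rn-1)\ge\gamma+\delta(r-1)+L .$$
By (9), the gap is a sum of three nonnegative terms:
$$\Delta=\delta\phi(r)+\operatorname{tr}\phi(rS)+Q,\qquad Q=sF-\gamma-\delta(r-1)-L .$$

Let $D=\Delta/\delta$ and $\Theta=\gamma(e^{4D}-1)$. From $\phi(e^{-v})\le D$ we get $|v|\le1+D$ and $|v|\lesssim\sqrt D+D$. Jensen's inequality gives $d\,\phi(1+L/d)\le\Delta$, so $|L|\lesssim\sqrt{d\Delta}+\Delta\lesssim\gamma(\sqrt D+D)$. It follows that
$$\big(\Delta+|Lv|+\gamma v^2\big)e^{2|v|}\lesssim\gamma(D+D^2)e^{2D}\le\Theta. \tag{15}$$

By (10),
$$\mathrm{KL}(\bar q_{w_*},\bar q_w)=a\phi(e^{pv})+\tfrac12\mu^\top P\mu+\tfrac12\operatorname{tr}\phi(P).$$
The first term is $\lesssim\Theta$ by (15).

For the second term, (A1) gives $F\ge\gamma+\operatorname{tr}S-d+\frac12\mu^\top H\mu$. Substituting the definitions of $Q$ and $L$ yields
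$$\tfrac12\mu^\top H\mu\le e^{pv}Q+L(e^{pv}-e^v)+\psi(v),$$
where
$$\psi(v)=(\gamma-\delta)e^{pv}+\delta e^{(p-1)v}-de^v-\gamma+d .$$
We have $\psi(0)=\psi'(0)=0$ and $|\psi''(v)|\lesssim\gamma e^{2|v|}$. By (15) and $P\preceq\kappa H$, the second term is $\lesssim\kappa\Theta$.

For the third term, we use $\phi(x)\le4\kappa\phi(x^{-1/2})$ for $0<x\le\kappa$. Indeed, the functions $\phi(x)$ and $\phi(x^{-1/2})$ vanish at $1$, and the ratio of their derivatives is $2(x+\sqrt x)$. Now $P\preceq\kappa I$, and $P^{-1/2}=e^{v'}rS$ with $v'=(1-p/2)v$. Hence
$$\operatorname{tr}\phi(P)\le4\kappa\big(\operatorname{tr}\phi(rS)+(e^{v'}-1)L+d\,\phi(e^{v'})\big)\lesssim\kappa\Theta .$$
Finally, $\kappa\Theta=2\Lambda_0\mathcal E(w)$. ∎

### B.2 Proof of Theorem 1

Fix an iteration, drop the index $t$, and use standard coordinates at $w$. Put $\hat G=\hat g-w=G+\xi$. By (A3), both $|\hat G|$ and $|G|$ are at most $5\Lambda w$. The step size condition gives
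$$\eta\Lambda^2\le\frac1K,\qquad\eta\Lambda^2\gamma\le\frac\delta K,\qquad\eta\Lambda^2\sigma^2\le\frac\delta K. \tag{16}$$
We take $K\ge10$. The implicit constants below do not depend on $K$.

**Step 1: a pathwise descent inequality.** Let $u=\eta\hat G$ and $\epsilon=5\eta\Lambda\le1/2$, so that $|u|\le\epsilon w$. The new iterate $w_+=w+u$ has
$$P_+=I+u_2,\qquad\mu_+=-P_+^{-1}u_1,\qquad c_+=a+u_0-\tfrac12u_1^\top P_+^{-1}u_1 .$$
Since $c_+=\min w_+$, we have $|c_+/a-1|\le\epsilon$. By (12), $\|u_2\|_{\rm op}\le\epsilon$ and $|u_1|^2\le a/2$. Expanding $s_+=a/c_+$ then gives
$$a(s_+-1)^2+a\,|s_+-1+u_0/a|+|\mu_+|^2\lesssim\|u\|^2,\qquad|s_+\mu_++u_1|\lesssim\epsilon\|u\|. \tag{17}$$
Since $S_+=(s_+P_+)^{-1/2}$, we also have
$$\|S_+-I\|_F^2\lesssim\|u_2\|_F^2+d(s_+-1)^2\lesssim(1+d/\nu)\|u\|^2. \tag{18}$$

The first identity in (11) gives the exact decomposition
$$f(w_+)-f(w)=\mathrm{KL}(\bar q_{w_+},\bar q_w)+\mathbb E_{\bar q_{w_+}}[\tau(W-g)]+\big(\mathbb E_{\bar q_{w_+}}-\mathbb E_{\bar q_w}\big)[\tau G].$$
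The first term is $\lesssim\|u\|^2$ by (10) and (17).

The Hessian of $W-g$ lies between $-\kappa I$ and $\kappa I$. By Taylor's inequality, (8), (11) and (18), the second term is at most
$$\tfrac12s_+\kappa\big(|\mu_+|^2+\|S_+-I\|_F^2\big)\lesssim\Lambda\|u\|^2 .$$

The third term equals
$$(s_+-1)G_0+s_+G_1^\top\mu_++\tfrac12\operatorname{tr}\big[G_2(s_+\mu_+\mu_+^\top+P_+^{-1}-I)\big].$$
We use (17), the identity $P_+^{-1}-I=-u_2+u_2^2P_+^{-1}$, and the bounds $|G_0|\le5\Lambda a$ and $\|G_2\|_{\rm op}\le5\Lambda$. They show that this term differs from $-\langle G,u\rangle$ by $\lesssim\Lambda\|u\|^2+\epsilon\|G\|\|u\|$.

Altogether, for a universal $C$,
$$f(w_+)-f(w)\le Z:=-\eta\|G\|^2-\eta\langle G,\xi\rangle+C\Lambda\eta^2\big(\|G\|^2+\|\xi\|^2\big).$$

**Step 2: exponentiation.** Let $b=\delta/4$. By (12), $\|G\|^2+\|\xi\|^2\lesssim\Lambda^2\gamma$. With (16), this gives
$$|Z|\lesssim\frac bK,\qquad\frac{Z^2}b\lesssim\frac1K\big(\eta\|G\|^2+\Lambda\eta^2\|\xi\|^2\big).$$
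For $K$ large enough, $|Z|\le b$, and so $e^{Z/b}\le1+Z/b+Z^2/b^2$. Using (A3) and (16), and increasing $K$ if necessary, we obtain a universal $C_1$ such that
$$\mathbb E_t[Z+Z^2/b]\le-\frac\eta2\|G\|^2+\frac{C_1\Lambda\sigma^2\eta^2}N .$$
Since $b+\mathcal E=be^{\Delta/b}$, it follows that
$$\mathbb E_t[\mathcal E(w_+)]\le\mathcal E+\Big(1+\frac{\mathcal E}b\Big)\Big(-\frac\eta2\|G\|^2+\frac{C_1\Lambda\sigma^2\eta^2}N\Big).$$
We have $e^{\Delta/b}\min\{\Delta,\delta\}\ge\mathcal E$. Inequality (2) and the last bound in (16) then give
$$\mathbb E_t[\mathcal E(w_+)]\le\Big(1-\frac\eta{6144\Lambda}+\frac{4C_1\eta}{K\Lambda}\Big)\mathcal E+\frac{C_1\Lambda\sigma^2\eta^2}N .$$
For $K$ large enough, this proves (4). The remaining claims follow from $\Delta\le\mathcal E$ and (3). ∎

### B.3 Proofs of Propositions 4 and 5

For a constant step, iterating (4) gives
$$e_T\le(1-m\eta)^Te_0+V\eta^2\sum_{t<T}\frac{(1-m\eta)^{T-1-t}}{N_t}.$$
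If $N_t\equiv N$, the sum is at most $1/(m\eta N)$. If $N_t\ge(t+1)^\rho$, the terms with $t+1\ge T/2$ contribute at most $(2/T)^\rho/(m\eta)$. The others contribute at most $(1-m\eta)^{T/2}/(m\eta)$. This proves Proposition 4.

In Proposition 5, $\eta_t\le2N_t/(mB_{t+1})\le\bar\eta$. Multiplying (4) by $B_{t+1}^2$ gives
$$B_{t+1}^2e_{t+1}\le B_t^2e_t+4VN_t/m^2,$$
and we sum over $t<T$. ∎

### B.4 Proof of Proposition 6

(i) Replacing $w$ by $w/k$ multiplies $\omega$ and $s$ by $k$ and fixes $(\mu,S)$. By (9), $f(w/k)/k\to\mathbb E_{\bar q_w}[\tau W]$ as $k\to\infty$. If $f$ is convex in $\omega$, so is this limit. Its tangent inequality at $w$ reads
$$\mathbb E[\alpha(W-g)(\mu'+S'Y)]\ge0\quad\text{for all }(\mu',S').$$
Letting $S'\to0$ gives $W\ge g$ everywhere. The first identity in (11) then forces $W=g$.

(ii) Here $\gamma<d$. Increasing $\beta$ strengthens the convexity requirement, so we may assume $\gamma\le\beta<d$. Put $p=\beta/\gamma\in[1,2)$. Let $k(r)=r^{2/p}$ on $[0,1]$, extended by its tangent line for $r>1$. For $\epsilon,\epsilon'>0$, define
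$$W(x)=\epsilon+k(|x|)^p+\epsilon'|x|^2 .$$
The middle term is $C^1$ with Hessian between $0$ and $2I$, so (A1) holds. The function $W^{1/p}$ is an $\ell_p$ norm of three nonnegative convex functions, so $\pi^{-1/\beta}$ is convex.

Convexity, rotation invariance and radial monotonicity give
$$F(\mu,S)\ge F(0,S)\ge F\big(0,\tfrac{\operatorname{tr}S}dI\big)\ge F\big(0,(\det S)^{1/d}I\big).$$
By (9), every local minimizer of $\varphi_{\epsilon,\epsilon'}(r)=\mathcal R(0,rI)$ therefore yields a local minimizer of $f$.

Since $k(r)^p\le\min\{r^2,(2r)^p\}$, we have
$$\varphi_{0,0}(r)\le\mathrm{const}+\min\{\nu\log r,\ (\beta-d)\log r\}.$$
Thus $\varphi_{0,0}$ tends to $-\infty$ at both $0$ and $\infty$. Fix $\epsilon'>0$ so small that $\inf_{r\ge1}\varphi_{0,\epsilon'}<\varphi_{0,0}(1)$. This infimum is finite, because $\varphi_{0,\epsilon'}(r)\to\infty$ as $r\to\infty$.

For all small $\epsilon>0$, the minimum of $\varphi_{\epsilon,\epsilon'}$ on $[1,\infty)$ is then attained at an interior point, and is bounded below independently of $\epsilon$. The infimum on $(0,1]$ tends to $-\infty$ as $\epsilon\to0$. The gap of the local minimizer is therefore unbounded. ∎

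## C PROOFS OF SECTION 5

### C.1 Proof of Proposition 7

Unbiasedness follows from (8) and Proposition 2. The bounds on $P_t$ hold by induction, because $P_{t+1}$ is a convex combination of $P_t$ and Hessians of $W$.

**A pointwise bound.** Use standard coordinates at the current iterate and consider a single sample. Let $l(y)=W(0)+\nabla W(0)^\top y$ and $u=\hat g-l$. Set
$$D_Y=(\nabla W(Y)-\nabla W(0))^\top Y\in[0,\kappa|Y|^2].$$
Convexity gives $0\le W(Y)-l(Y)\le D_Y$. We also have $\alpha|Y|^2\le2\gamma$, $\alpha|Y|\le\gamma/\sqrt\nu$ and $\Lambda_0\ge\kappa\gamma/a$. Therefore
$$|u_0|\le\tfrac12\alpha D_Y\le\Lambda_0a,\qquad|u_1|\le\tfrac12\Lambda_0\sqrt\nu,\qquad0\preceq u_2\preceq\kappa I .$$
Together with $0\le W-l\le\kappa|y|^2/2$ and $\sqrt\nu|y|\le w(y)$, these bounds give
$$|\hat g-W|\le\tfrac32\Lambda_0w. \tag{19}$$
The same bound holds for an average of samples.

**An invariant region.** We claim that $W\le3\Lambda_0w_t$ for all $t$. In standard coordinates at $w_0$, we have $W(0)=a$. Positivity and smoothness of $W$ give $|\nabla W(0)|^2\le2\kappa a$. Hence $W(y)\le2a+\kappa|y|^2\le2\kappa w_0(y)$, which is the claim at $t=0$. If it holds at time $t$, then (19) gives
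$$w_{t+1}\ge(1-3\Lambda_0\eta_t)w_t+\eta_tW\ge\frac W{3\Lambda_0}.$$
This proves the claim and shows that $c_{t+1}>0$. With (19), the claim also gives $|\hat g-w_t|\le5\Lambda_0w_t$.

**The variance.** Co-coercivity gives $|\nabla W(Y)-\nabla W(0)|^2\le\kappa D_Y$, and we have $\kappa\alpha\le\Lambda_0$. Thus
$$\|u\|^2\le\tfrac12\Lambda_0\alpha D_Y+\Lambda_0\alpha D_Y+\tfrac\kappa2\operatorname{tr}\nabla^2W(Y).$$
By (7), $\mathbb E[\alpha D_Y]=\operatorname{tr}g_2$. Moreover, $\operatorname{tr}g_2=d+\operatorname{tr}G_2\le\frac32d+\|G\|^2$. Since $l$ is deterministic,
$$\mathbb E\|\hat g-g\|^2\le\mathbb E\|u\|^2\le2\Lambda_0\operatorname{tr}g_2\le3\Lambda_0d+2\Lambda_0\|G\|^2 .$$
Averaging $N$ independent samples divides this bound by $N$. ∎

### C.2 Proof of Proposition 8

The estimator (5) is linear in $W$, so it remains unbiased. The bounds on $P_t$ hold as before. The proof of (19) uses only (A1), so a sample with index $i$ satisfies $|\hat g-W_i|\le\frac32\Lambda_0w$.

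The induction in C.1 therefore applies to $\min_iW_i$ in place of $W$. It gives $\min_iW_i\le3\Lambda_0w_t$, so the iterates are well defined and $W_i\le3\varsigma\Lambda_0w_t$ for every $i$. Each sample then satisfies $|\hat g-w_t|\le5\Lambda w_t$. By (12), its variance is at most $75\Lambda^2\gamma$. ∎

### C.3 Proof of Corollary 1

Since $\bar\eta\le1/(3\Lambda_0)$, the first statement follows from Propositions 7 and 8.

For (6), first run $\lceil(m\bar\eta)^{-1}\log(2+2e_0/\varepsilon)\rceil$ iterations with step $\bar\eta$. By Proposition 4, the error is then at most $\varepsilon/2+V\bar\eta/m$. Continue with the steps of Proposition 5 and $B_0=2/(m\bar\eta)$. After $n$ further iterations, the error is at most $\varepsilon/2+6V/(m^2n)$. Substituting the constants of Proposition 7 and using $e_0\le\Delta_0e^{4\Delta_0/\delta}$ gives (6).

It remains to bound $\Delta_0$. In standard coordinates at $w_0$, we have
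$$W(0)=a,\qquad F(0,I)\le a+\kappa d/2,\qquad P_*\succeq\kappa^{-1}I,\qquad s_*=\frac{\gamma}{F(\mu_*,S_*)}\le\frac\gamma{\min W}.$$
By (9),
$$\Delta_0=F(0,I)-\gamma+a\log s_*-\tfrac12\log\det P_*\le\frac{(\kappa-1)d}2+a\log\frac\gamma a+a\log\frac{W(0)}{\min W}+\frac d2\log\kappa .$$
The result follows from $a\log(\gamma/a)\le d/2$, $\log\kappa\le\kappa$ and $a\le\gamma$. ∎
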